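\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\zh}{\hat z}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{The Landauer Cost of Floating-point Inference:\\ A Minimum-cut Formula for Deep Networks with Randomly Perturbed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Running a network erases information about its input, and Landauer's principle attaches an energy to each erased bit. We determine how many bits are erased when a deep feedforward network is evaluated in floating-point arithmetic, with rounding in every layer. The depth and widths are arbitrary. We assume bounded, monotone, piecewise regular activations (such as tanh or clipped ReLU), a bounded input with bounded conditional densities, and parameters equal to arbitrary bounded values plus independent Gaussian perturbations. At precision $p$, give each stretch of consecutive layers the capacity $\sum_i\max(0,p+\log_2 s_i)$, where the $s_i$ are the singular values of its Jacobian. We prove that the output entropy is the expected smallest capacity, up to $O(d\log\kappa)$ bits on average over the perturbation. Here $d$ is the largest width, and $\kappa$ bounds the width, depth, precision, inverse perturbation size and regularity constants. The formula holds for every deterministic rounding rule of standard accuracy, and it is informative when $p\gg\log\kappa$. For wide Gaussian networks of clipped ReLUs with depth proportional to $p$, it gives the limiting Landauer cost in closed form.
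\end{abstract}

\section{Introduction}

A model is trained once and then run many times, so a thermodynamic account of machine learning has to include inference. For a digital device that does not keep its inputs, Landauer's principle bounds the energy of inference from below by the entropy of the input minus the entropy of the output \cite{Landauer,Wolpert}. The difficulty is to compute the second term.

D'Ambrosia, Daniels, DeWeese and Sahai \cite{DDDS} carried out this accounting for one-parameter linear regression on floating-point registers. They treat the arithmetic between the registers as exact, and their approximation assigns essentially no cost to inference. They point out that rounding can merge distinct inputs, and that models with many parameters should have a positive inference cost, but they leave both effects unquantified. Their entropy approximation, developed further in \cite{Daniels}, needs a density that is nearly constant on each quantization bin. The output of a deep network need not have one, since the layers stretch, fold and flatten the input distribution and can amplify earlier rounding errors exponentially.

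Here we find the output entropy of a deep network as it is actually computed. Let $s_i(a,b)$ be the singular values of the Jacobian of layer $b$ with respect to layer $a$. At precision $p$ and depth $L$,
\begin{equation}\label{eq:intro}
H(\text{output})=\E\min_{0\le a\le b\le L}\ \sum_i\big[p+\log_2 s_i(a,b)\big]_+\ \pm\ O(d\log\kappa).
\end{equation}
The statement requires bounded monotone activations, a bounded input with bounded conditional densities, and an independent Gaussian perturbation of each parameter. The error is averaged over that perturbation. The unperturbed parameters are arbitrary bounded numbers and may come from training. The largest width is $d$, and $\kappa$ is a common bound on the sizes and constants listed in Section~\ref{sec:prelim}. The main term ranges up to $dp$, while the error grows only logarithmically with depth and precision.

The entropy of hidden layers has mostly been studied in connection with the information bottleneck, by binning, by injecting noise, or by measuring quantized networks on finite data \cite{Saxe,Goldfeld,Lorenzen}. For independent orthogonally invariant weights, \cite{Gabrie} gives a replica formula and proves it for two Gaussian layers, and \cite{ChenXia} treats more layers. These results take the width to infinity at fixed depth and do not model rounding inside the arithmetic. Loss of injectivity under rounding is analyzed for discretized dynamical systems in \cite{Guiheneuf}. The costs of analog inference are of a different kind \cite{Tkachenko}.

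Two older results are closer in form to Eq.~\eqref{eq:intro}. First, if $s_i(a,b)=2^{(b-a)\lambda_i}$, minimizing over real $b-a\ge0$ gives $p$ times the Kaplan--Yorke dimension of the exponents $\lambda_i$ \cite{KY}. Ledrappier and Young \cite{LY} showed that this is the dimension of the sample measures of i.i.d.\ random diffeomorphisms, under a nondegeneracy condition. Their theorem concerns exact arithmetic, infinite time and vanishing scale. Equation~\eqref{eq:intro} is a finite bound for rounded, noninvertible layers that need not resemble one another. Second, minimum cuts approximate the capacity of Gaussian relay networks within an additive gap \cite{ADT,Kolte}. There the relays are designed to preserve information, whereas our layers and their rounding are given.

Section~\ref{sec:entropy} states the formula and shows that the perturbation cannot be dropped. Section~\ref{sec:landauer} converts it into the Landauer cost of any block of layers. Section~\ref{sec:relu} evaluates it for wide Gaussian ReLU networks, which gives a scaling law in depth and precision. The appendices contain the proofs.

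\section{Preliminaries}\label{sec:prelim}

The network has layers $0,\dots,L$ of widths $d_0,\dots,d_L$, and $d=\max_l d_l$. Layer $l\ge1$ has parameters $\Theta_l=[W_l\ \ c_l]$, a weight matrix and a bias. The activation $\phi_l$ acts coordinatewise, and $\phi_0$ and $\phi_L$ are the identity. On input $X$, the \emph{ideal network} computes
\[
z^\circ_0=X,\qquad z^\circ_l=W_l\,\phi_{l-1}(z^\circ_{l-1})+c_l .
\]
We write $\log$ for the base 2 logarithm, $[y]_+=\max(y,0)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $p$ be the precision, and fix $\kappa\ge\max\{10,d,L,p\}$ such that the following hold.

\begin{itemize}
\item[(A1)] \emph{Activations.} The activation $\phi$ of each hidden neuron is nondecreasing and $\kappa$-Lipschitz, with $|\phi|\le\kappa$. Away from at most $\kappa$ points, called kinks, it is $C^2$ and $|\phi''|\le\kappa\phi'$.
\item[(A2)] \emph{Parameters.} All weights and biases are independent Gaussians, with means in $[-\kappa,\kappa]$ and standard deviations in $[1/\kappa,\kappa]$.
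\item[(A3)] \emph{Input.} $X\in[-\kappa,\kappa]^{d_0}$ is independent of the parameters. Each coordinate has conditional density at most $\kappa$ given the preceding ones.
\end{itemize}
Assumption (A1) covers tanh, the logistic function, and clipped linear, ReLU and leaky ReLU units. In (A2) the means can be the parameters of any given network. The perturbation is drawn once, and the resulting $\Theta=(\Theta_1,\dots,\Theta_L)$ is used for every input.

\subsection{Floating-point Inference}

Let $\mathbb F$ be a binary floating-point format with precision $p$ and at most $p$ exponent bits. We use two of its properties: $|\mathbb F|\le2^{2p}$, and distinct elements of magnitude at least $y$ differ by at least $y2^{-p}$.

An implementation stores a vector $\zh_l\in\mathbb F^{d_l}$ of preactivations at each layer, and its output is $\zh_L$. Put
\begin{equation}\label{eq:run}
h_l=\phi_l(\zh_l),\qquad z_0=X,\qquad z_l=W_lh_{l-1}+c_l .
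\end{equation}
Thus $z_l$ is what layer $l$ would return on its actual input if it made no error.
\begin{itemize}
\item[(A4)] \emph{Arithmetic.} $\zh_0$ is a measurable function of $X$, and $\zh_l$ is a measurable function of $(\Theta_l,\zh_{l-1})$. For every input and every $l\ge0$, we have $|\zh_l-z_l|\le\kappa^{10}2^{-p}$ whenever $\|\Theta_1\|,\dots,\|\Theta_l\|\le\kappa^4$.
\end{itemize}
The allowance in (A4) covers rounding the weights, evaluating the activations to a few units in the last place, and accumulating the inner products in any order and any deterministic rounding mode. This follows from the usual error bound for inner products \cite[Ch.~3]{Higham}, provided that $(d+3)2^{-p}\le1/2$, nothing overflows, and the underflow threshold is at most $2^{-p}$. We make no statistical assumption about the rounding errors. The computed $\zh_l$ may be far from the ideal $z_l^\circ$.

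\subsection{Physical Implementation}

As in \cite{DDDS}, we use the standard accounting convention of \cite{Wolpert}. A cyclic device at temperature $T$ receives $\zh_0$, hands on $\zh_L$, and resets its other working registers. The parameters stay in place, and all logical states have the same energy and internal entropy. The average work per inference is then at least the \emph{Landauer cost}
\begin{equation}\label{eq:landauer}
\Delta E_{min}=k_BT\ln2\,\big(H_\Theta(\zh_0)-H_\Theta(\zh_L)\big),
\end{equation}
where $H_\Theta$ is Shannon entropy over $X$ with $\Theta$ fixed. A device that retains its input can compute reversibly \cite{Bennett} and lies outside this convention.

\section{The Entropy of a Floating-point Network}\label{sec:entropy}

\subsection{The Minimum-cut Formula}

Let $D_l=\operatorname{diag}\phi_l'(z_l)$, which is defined almost surely, and set
\[
J_l=D_lW_l,\qquad J_{a,b}=J_bJ_{b-1}\cdots J_{a+1},\qquad J_{a,a}=I_{d_a}.
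\]
Let $s_1(a,b)\ge s_2(a,b)\ge\cdots$ be the singular values of $J_{a,b}$, continued by zeros. We call a pair $0\le a\le b\le L$ a \emph{cut}, and define its capacity and the minimum cut by
\begin{equation}\label{eq:cut}
C(a,b)\triangleq\sum_i\big[p+\log s_i(a,b)\big]_+,\qquad \Phi\triangleq\min_{0\le a\le b\le L}C(a,b).
\end{equation}
A direction of unit extent at layer $a$ has extent $s_i(a,b)$ at layer $b$, and the $i$th term counts how many of its bits can be resolved there. The cut $(a,a)$ has capacity $d_ap$, so $0\le\Phi\le dp$. Let $\Phi^\circ$ be the same quantity for the ideal network, with $z_l^\circ$ in place of $z_l$.

Let $\pi$ be the probability, given $\Theta$ and $X$, that an independent input produces the same output as $X$. Then $H_\Theta(\zh_L)=\E_X\log(1/\pi)$.

\begin{theorem}[Entropy of a floating-point network]\label{thm:main}
There is an absolute constant $C_*$ such that, under (A1)--(A4),
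\begin{equation}\label{eq:main}
\E_{\Theta,X}\Big|\log\frac1\pi-\Phi\Big|\le C_*d\log\kappa
\qquad\text{and}\qquad
\big|\E_{\Theta,X}\Phi-\E_{\Theta,X}\Phi^\circ\big|\le C_*d\log\kappa .
\end{equation}
In particular, $\E_\Theta\big|H_\Theta(\zh_L)-\E_X\Phi\big|\le C_*d\log\kappa$.
\end{theorem}

The first bound concerns individual outputs. The probability of an output is a sum over all the inputs that reach it, and these may lie anywhere in the input space. The theorem says that its logarithm can typically be read from the Jacobians along a single run. The entropy can therefore be estimated from $O(L^2)$ singular value decompositions per sampled input, without enumerating the input states.

\subsection{Why the Formula Holds}

Two inputs collide when their runs approach each other, from a macroscopic distance at some layer $a$ to a distance near $2^{-p}$ at some layer $b$. Linearization suggests that this has probability about $2^{-C(a,b)}$, so the narrowest cut should dominate. Ordinary error analysis cannot justify this, because the errors made between $a$ and $b$ may grow far beyond $2^{-p}$.

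To bound the collision probability from above, we move the rounding errors of both runs into the parameters of the \emph{next} layer. This is a backward error analysis in which each change is determined before the parameters that it changes are drawn. It therefore alters their joint density very little (Apps.~\ref{app:absorb} and~\ref{app:lower}). What remains is a Gaussian version of Falconer's singular value estimate \cite{Falconer}.

For the opposite bound, we show that a minimal cut supplies the estimates needed for a shadowing argument of the classical kind \cite{Palmer}. Across that cut, the rounded run is followed by a set of exact runs whose volume is about $2^{-\Phi}$ or more (App.~\ref{app:upper}). Both halves use a splitting into strong and weak directions whose constants are polynomial in $\kappa$ (App.~\ref{app:split}). We obtain it from least singular value bounds of the type used in smoothed analysis \cite{SST}.

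\subsection{Limits of the Formula}

The order $d\log\kappa$ cannot be improved under our assumptions. Take $L=0$ and $\kappa=p\ge\max\{10,d\}$, and let $X$ be uniform on $[1,1+1/\kappa]^d$. Rounding to nearest gives entropy $d(p-\log\kappa+O(1))$, while $\Phi=dp$.

The formula can fail without the perturbation. Take width two, linear units clipped at $\pm10$, $X$ uniform on $[0,1]^2$, and rounding to nearest. Apply $y\mapsto y/2+1/2$ to the first coordinate for $p$ layers and then $y\mapsto2y-1$ for $p$ layers, leaving the second coordinate unchanged. Repeat with the coordinates exchanged. Each coordinate is at some point confined to $O(1)$ floating-point values near $1$, so the output has $O(1)$ bits of entropy. However, every $J_{a,b}$ is diagonal with an entry at least $1$, so $\Phi\ge p$. The two coordinates have their bottlenecks in different places and never mix.

\section{Landauer Cost of Inference}\label{sec:landauer}

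Let $\Phi_l$ be the minimum cut of the network that stops at the preactivations of layer $l$. Then $\Phi_0=d_0p$ and $\Phi_L=\Phi$. Let $\Delta E_{min}^{m\to n}$ be the Landauer cost of a device that receives $\zh_m$ and returns $\zh_n$.

\begin{corollary}[Cost of a block of layers]\label{cor:cost}
Under (A1)--(A4), for $0\le m\le n\le L$,
\[
\E_\Theta\left|\frac{\Delta E_{min}^{m\to n}}{k_BT\ln2}-\E_X[\Phi_m-\Phi_n]\right|\le2C_*d\log\kappa .
\]
For the whole network,
\begin{equation}\label{eq:cost}
\E_\Theta\,\Delta E_{min}=k_BT\ln2\,\big(d_0p-\E\Phi^\circ\pm O(d\log\kappa)\big).
\end{equation}
\end{corollary}
\begin{proof}
Each truncated network satisfies (A1)--(A4). Apply Theorem~\ref{thm:main} to those of depths $m$ and $n$, and subtract.
\end{proof}

The main term of Eq.~\eqref{eq:cost} involves only the ideal network and the number $p$. Changing the rounding mode or the summation order can change individual outputs completely, but it changes the average Landauer cost by at most $O(d\log\kappa)$ bits. The case $m>0$ covers data produced by a generative network satisfying our assumptions, even if those data lie near a set of low dimension.

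If $k$ singular values exceed $2^{-p}$ on a minimizing cut $(a,b)$, then
\begin{equation}\label{eq:twoterms}
d_0p-\Phi=(d_0-k)\,p-\sum_{i\le k}\log s_i(a,b).
\end{equation}
The first term charges a full mantissa for each lost direction. It corresponds to the precision contribution that dominates the cost of training in \cite{DDDS}. The second charges for the contraction of the surviving directions. A single linear layer has $\min(d_0,d_1)$ nonzero singular values, typically between $\kappa^{-O(1)}$ and $\kappa^4$, so its cost is $[d_0-d_1]_+\,p\pm O(d\log\kappa)$ bits. The second term becomes comparable to the first when the depth is comparable to the precision, as the next section shows.

\section{A Scaling Law in Depth and Precision}\label{sec:relu}

\begin{theorem}[Wide Gaussian ReLU networks]\label{thm:relu}
Let all widths equal $d$, let the weights be $\mathcal N(0,2/d)$ and the biases $\mathcal N(0,1/d)$, all independent, and let $X$ be uniform on $[-1,1]^d$. Let the hidden units be ReLUs clipped at $\kappa=(dp)^2$, and let the arithmetic satisfy (A4). Suppose that $d,p,L\to\infty$ with $\log d=o(p)$, $\log p=o(d)$ and $L/p\to\tau\in(0,\infty)$. Then
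\begin{equation}\label{eq:relu}
\frac{\E_\Theta\,\Delta E_{min}}{dp\,k_BT\ln2}\ \longrightarrow\ \frac12+\frac{\tau}{4\ln2}\big(1-4^{-1/\tau}\big).
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:relu}. The term $1/2$ comes from the inactive neurons and is paid once. For small $\tau$, Eq.~\eqref{eq:relu} corresponds to an energy of about $k_BT(\tfrac{\ln2}{2}dp+\tfrac14dL)$, so each neuron adds $k_BT/4$ whatever the precision. At $\tau=1$ the network erases about $77\%$ of the input entropy. For large $\tau$ the surviving fraction is asymptotic to $\ln2/(2\tau)$, which corresponds to $\tfrac{\ln2}{2}\,dp^2/L$ bits.

\section{Discussion}

For networks satisfying (A1)--(A4), the information that survives floating-point inference is the capacity of the narrowest stretch of layers, up to $O(\log\kappa)$ bits per unit of width. This supplies, for these models, the inference cost that the energy-aware scaling laws of \cite{DDDS} leave open. Since $\zh_l$ is a function of $X$, the same formula gives the mutual information between the input and each stored layer, with no binning or injected activation noise.

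We have not optimized $C_*$. The bound identifies the cost up to $o(dp)$ when $\log\kappa=o(p)$, and it should not be read as a numerical guarantee for 8-bit or 16-bit formats. Independent perturbation of all weights excludes weight sharing and exact skip connections. Attention, normalization layers and mixed precision are also not covered. Finally, Eq.~\eqref{eq:landauer} is the thermodynamically reversible limit, and the mismatch cost of a particular device comes on top of it.

\appendices

\section{Summary of Notation}\label{app:notation}

Put $u=2^{-p}$. For a matrix $A$, let $\sigma_i(A)$ be its singular values, continued by zeros, and let $V_k(A)=\sigma_1(A)\cdots\sigma_k(A)$ with $V_0=1$. Then $V_k(AB)\le V_k(A)V_k(B)$ and
\begin{equation}\label{eq:capV}
2^{C(a,b)}=\max_k u^{-k}V_k(J_{a,b}).
\end{equation}
A \emph{frame} is a matrix with orthonormal columns.

We write $x\lesssim y$ for $x\le\kappa^{O(1)}y$, $x\asymp y$ for $x\lesssim y\lesssim x$, and $x\lesssim_d y$ for $x\le\kappa^{O(d)}y$. The implied constants are absolute, and $K,K_1,\dots$ denote fixed powers of $\kappa$. We also use a small parameter $\varepsilon=\kappa^{-C_0}$. None of the exponents hidden in $\lesssim$, $\lesssim_d$ or $K$ depends on $C_0$. We choose the absolute constant $C_0$ last, so that each of the finitely many bounds of the form $K\varepsilon$ below is as small a power of $1/\kappa$ as needed.

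If $u>\varepsilon^3$, then $p=O(\log\kappa)$. Theorem~\ref{thm:main} is then immediate, because $0\le\Phi,\Phi^\circ\le dp$ and $\E\log(1/\pi)\le2dp$. \emph{We assume $u\le\varepsilon^3$ from now on.} Table~\ref{tab:scales} lists the scales that appear.

\begin{table}[htbp]
\centering
\caption{Scales used in the proof, from largest to smallest.}\label{tab:scales}
\begin{tabular}{ll}
\toprule
Scale & Role\\
\midrule
$\rho=\kappa^{-7}$ & distance of preactivations from kinks and from zero\\
$\varepsilon$ & radius within which a layer is linearized\\
$t=u/\varepsilon^2$ & resolution at which a cut is selected in App.~\ref{app:upper}\\
$r=u/\varepsilon$ & distance at which two runs count as merged in App.~\ref{app:lower}\\
$u$ & rounding error, up to a power of $\kappa$\\
\bottomrule
\end{tabular}
\end{table}

Let $X'$ be an independent copy of $X$, and let $\cF_l$ be generated by $X,X',\Theta_1,\dots,\Theta_l$. Let $\cB_l$ be the event that $\|\Theta_j\|\le\kappa^4$ for all $j\le l$, and put $\cB=\cB_L$. This event holds if every parameter is within $\kappa$ standard deviations of its mean, so $\Prob(\cB^c)\le\kappa^{-2}$. For $l<L$, the vectors $h_l$, $\phi_l(z_l)$ and $\phi_l(z_l^\circ)$ always have norm $\lesssim1$. By (A1) and (A4), for every input,
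\begin{equation}\label{eq:err}
|h_l-\phi_l(z_l)|\lesssim u\qquad\text{on }\cB_l .
\end{equation}

\section{Absorbing Rounding Errors into the Parameters}\label{app:absorb}

\begin{lemma}[Randomness left after one evaluation]\label{lem:gauss}
Fix $y$ with $|y|\lesssim1$. Conditionally on $W_ly+c_l$, the matrix $W_l$ is distributed as $W=W'+\nu G$, where $\nu\gtrsim1$ is a constant and $G$ is a standard Gaussian matrix independent of $W'$. Every $W$ of this form has the following properties for $\lambda>0$.
\begin{enumerate}
\item[(a)] For fixed frames $N,Q$ with $k$ columns, $\Prob\big(\|(N^TWQ)^{-1}\|>\lambda\big)\lesssim1/\lambda$.
\item[(b)] For a fixed matrix $B$, a fixed $v\ne0$ and $k\le d$, $\ V_k(B)\,\Prob(|BWv|\le\lambda)\lesssim_d(\lambda/|v|)^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
After conditioning, the rows of $W_l$ are independent Gaussian vectors. The inverse covariance of row $i$ is its original inverse covariance plus $yy^T/\mathrm{Var}(c_{l,i})$. This is at most $\kappa^2(1+|y|^2)I$, which gives the decomposition.

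Now condition on $W'$. In (a), $N^TWQ$ has independent Gaussian entries of variance $\nu^2$. The distance from a row to the span of the others is below $\eta$ with probability at most $\eta/\nu$. The squared Frobenius norm of the inverse is the sum of the inverse squares of these distances, so the probability in (a) is at most $k^{3/2}/(\nu\lambda)$.

In (b), we may assume $V_k(B)>0$. The vector $Wv$ is Gaussian with covariance $\nu^2|v|^2I$. For each $i\le k$, its coordinate along the $i$th right singular vector of $B$ must lie in an interval of length $2\lambda/\sigma_i(B)$, and these coordinates are independent.
\end{proof}

\begin{lemma}[Predictable changes of parameters]\label{lem:change}
For $a<l\le L$, let $R_l$ be an $\cF_{l-1}$-measurable square matrix with $\|R_l-I\|\lesssim\varepsilon$ everywhere, and put $\tilde\Theta_l=\Theta_lR_l$. For every $f\ge0$, which may also depend on $\cF_a$-measurable variables,
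\[
\E\big[f(\tilde\Theta_{a+1},\dots,\tilde\Theta_L)\one_\cB\mid\cF_a\big]\le(1+1/\kappa)\,\E\big[f(\Theta_{a+1},\dots,\Theta_L)\mid\cF_a\big].
\]
\end{lemma}
\begin{proof}
Let $\gamma_l$ be the density of $\Theta_l$, and fix $R$ with $\|R-I\|\lesssim\varepsilon$. For $\|\theta\|\le\kappa^4$, (A2) gives
\[
|\ln\gamma_l(\theta)-\ln\gamma_l(\theta R)|+d_l|\ln\det R|\lesssim\varepsilon .
\]
Hence $\gamma_l(\theta)\le(1+\kappa^{-3})\gamma_l(\theta R)(\det R)^{d_l}$. The map $\theta\mapsto\theta R$ has Jacobian determinant $(\det R)^{d_l}$, so every $f_0\ge0$ satisfies
\[
\E\big[f_0(\Theta_lR)\one\{\|\Theta_l\|\le\kappa^4\}\big]\le(1+\kappa^{-3})\,\E f_0(\Theta_l).
\]
Since $\Theta_l$ is independent of $\cF_{l-1}$, we can apply this conditionally on $\cF_{l-1}$, successively for $l=L,L-1,\dots,a+1$. Finally, $(1+\kappa^{-3})^L\le1+1/\kappa$.
\end{proof}

We use the lemma with the following matrices. Given an $\cF_l$-measurable $\Gamma_l$ with $\|\Gamma_l\|\lesssim\varepsilon$, set
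\begin{equation}\label{eq:R}
R_{l+1}=\begin{bmatrix}I+\Gamma_l& h_l-(I+\Gamma_l)\phi_l(z_l)\\0&1\end{bmatrix}\ \text{ on }\cB_l,\qquad R_{l+1}=I\ \text{ otherwise.}
\end{equation}
By Eq.~\eqref{eq:err}, $\|R_{l+1}-I\|\lesssim\varepsilon$. On $\cB$ the new parameters satisfy
\begin{equation}\label{eq:absorb}
\tilde W_{l+1}=W_{l+1}(I+\Gamma_l),\qquad \tilde W_{l+1}\phi_l(z_l)+\tilde c_{l+1}=z_{l+1}.
\end{equation}
Thus the ideal network with parameters $\tilde\Theta$ reproduces the vectors $z_l$ of the rounded run. Taking $\Gamma_l=0$ for all $l\ge0$ leaves the weights unchanged. For every nonnegative function $f$ of all the weights and preactivations, we obtain
\begin{equation}\label{eq:transfer}
\E[f(W,z)\one_\cB]\le(1+1/\kappa)\,\E f(W,z^\circ).
\end{equation}

\section{Singular Values along a Run}\label{app:split}

\begin{lemma}[A splitting with polynomial constants]\label{lem:split}
There is an event $\cG\subseteq\cB$, determined by $(X,\Theta)$, with $\Prob(\cG^c)\le1/\kappa$, on which the following hold.
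\begin{enumerate}
\item[(G1)] Every coordinate of every $z_l$ is at distance at least $\rho$ from zero and from the kinks of its activation.
\item[(G2)] For $a\le b$, $\ \rank J_{a,b}=\min\{d_a,\rank D_{a+1},\dots,\rank D_b\}$.
\item[(G3)] For $a\le b$ and $0\le k\le\rank J_{a,b}$, there are rank $k$ projections $P_a,\dots,P_b$, not necessarily orthogonal, with $\|P_l\|\lesssim1$ and $J_lP_{l-1}=P_lJ_l$. Writing $\cT_l$ for the range of $P_l$, the space $\cT_a$ is spanned by the first $k$ coordinate vectors. For $a\le l\le m\le b$,
\begin{equation}\label{eq:dich}
\sigma_i\big(J_{l,m}|_{\cT_l}\big)\gtrsim s_i(l,m)\quad(i\le k),\qquad \|J_{l,m}(I-P_l)\|\lesssim s_{k+1}(l,m).
\end{equation}
\end{enumerate}
For the ideal network, (G2) and (G3) hold with probability at least $1-2\kappa^{-2}$.
\end{lemma}
\begin{proof}
Each coordinate of $z_l$ has density at most $\kappa$, by (A3) if $l=0$ and because of its bias otherwise. So (G1) fails with probability at most $(L+1)d(\kappa+1)\cdot2\rho\kappa\le\kappa^{-2}$. Properties (G2) and (G3) depend only on $(W,z)$. By Eq.~\eqref{eq:transfer}, it remains to prove the statement about the ideal network.

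Condition on all the $z_l^\circ$. The $D_l$ are then fixed. The joint density of the weights and preactivations is a product in which each $W_l$ occurs in only one factor. Hence the $W_l$ are conditionally independent, and each has the form in Lemma~\ref{lem:gauss}.

For $k=0$, take $P_l=0$. Otherwise let $k$ be at most the minimum in (G2). Put $\cT_l=J_{a,l}\cT_a$, and let $Q_l$ be a frame spanning $\cT_l$. Let $Y_b$ be an auxiliary standard Gaussian $d_b\times k$ matrix. Going backward, put $Y_l=W_{l+1}^TN_{l+1}$, where $N_{l+1}$ is a frame spanning the range of $D_{l+1}Y_{l+1}$. Each $W_l$ has a density, so induction shows that all these matrices have rank $k$ almost surely. This proves (G2).

For $a\le l\le m\le b$, let $Q_{l,m}$ consist of the first $k$ left singular vectors of $J_{l,m}$. For $l<m$, let $N_{l,m}$ consist of the first $k$ right singular vectors of $B_{l,m}=J_{l+1,m}D_{l+1}$. Consider the $k\times k$ matrices
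\begin{equation}\label{eq:three}
Y_l^TQ_l,\qquad N_{l,m}^TW_{l+1}Q_l,\qquad Y_m^TQ_{l,m}.
\end{equation}
In each, one weight matrix (or $Y_b^T$) stands between frames that are independent of it. There are $\kappa^{O(1)}$ choices of $(a,b,k,l,m)$. By Lemma~\ref{lem:gauss}(a) and a union bound, with probability at least $1-\kappa^{-2}$ all these matrices have inverses of norm $\lesssim1$, and all the auxiliary matrices have norm $\lesssim1$. We also restrict to $\cB$, so that $\|Y_l\|\lesssim1$.

Define $P_l=Q_l(Y_l^TQ_l)^{-1}Y_l^T$. It projects onto $\cT_l$ along $\ker Y_l^T$ and has norm $\lesssim1$. The range of $Y_{l-1}$ is that of $J_l^TY_l$, so $J_l$ maps $\ker Y_{l-1}^T$ into $\ker Y_l^T$. It also maps $\cT_{l-1}$ onto $\cT_l$, and hence $J_lP_{l-1}=P_lJ_l$.

The first bound in Eq.~\eqref{eq:dich} is trivial for $l=m$. For $l<m$ we have $J_{l,m}=B_{l,m}W_{l+1}$, and the second matrix in Eq.~\eqref{eq:three} gives
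\[
\sigma_i(J_{l,m}Q_l)\gtrsim\sigma_i(B_{l,m})\ge\kappa^{-4}s_i(l,m).
\]
For the second bound, let $v\in\ker P_l$ and write $J_{l,m}v=Q_{l,m}y+w$ with $Q_{l,m}^Tw=0$. Then $|w|\le s_{k+1}(l,m)|v|$. Since $Y_m^TJ_{l,m}v=0$, we have $y=-(Y_m^TQ_{l,m})^{-1}Y_m^Tw$, and so $|y|\lesssim|w|$.
\end{proof}

The rest of this appendix is deterministic and takes place on $\cG$.

\begin{lemma}[Singular values multiply]\label{lem:mult}
For $l\le m\le n$ and every $i\ge1$, $\ s_i(l,n)\asymp s_i(l,m)\,s_i(m,n)$.
\end{lemma}
\begin{proof}
If $i>\rank J_{l,n}$, both sides vanish by (G2). Otherwise apply (G3) to the cut $(l,n)$. With $k=i$, every $v$ in the $i$-dimensional space $\cT_l$ satisfies $|J_{l,n}v|\gtrsim s_i(m,n)s_i(l,m)|v|$. This is the lower bound. With $k=i-1$, the matrix
\[
J_{l,n}(I-P_l)=J_{m,n}(I-P_m)\,J_{l,m}(I-P_l)
\]
has norm $\lesssim s_i(m,n)s_i(l,m)$ and differs from $J_{l,n}$ by a matrix of rank at most $i-1$. This is the upper bound.
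\end{proof}

Fix $a,b,k$ as in (G3). For $l,m\in[a,b]$ and a sequence of vectors $y=(y_m)$, define
\[
g(l,m)=\begin{cases}s_{k+1}(m,l)&m<l,\\ 1&m=l,\\ 1/s_k(l,m)&m>l,\end{cases}
\qquad\qquad \langle y\rangle_l=\max_m g(l,m)|y_m| ,
\]
with the convention $1/s_0=0$. Each $\langle\cdot\rangle_l$ is a seminorm, and $|y_l|\le\langle y\rangle_l$.

\begin{lemma}[A boundary value problem]\label{lem:green}
Given $\alpha\in\ker P_a$, $\beta\in\cT_b$ and vectors $e_{a+1},\dots,e_b$, the system
\begin{equation}\label{eq:bvp}
\delta_l=J_l\delta_{l-1}+e_l\quad(a<l\le b),\qquad (I-P_a)\delta_a=\alpha,\qquad P_b\delta_b=\beta
\end{equation}
has a unique solution, which is linear in the data. For $a\le l\le b$,
\begin{equation}\label{eq:green}
\langle\delta\rangle_l\lesssim g(l,a)|\alpha|+g(l,b)|\beta|+\langle e\rangle_l .
\end{equation}
\end{lemma}
\begin{proof}
Solve for $(I-P_l)\delta_l$ forward from $a$ and for $P_l\delta_l$ backward from $b$. With $J_{l,m}^{-1}$ denoting the inverse of $J_{l,m}:\cT_l\to\cT_m$, this gives
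\[
\delta_l=J_{a,l}\alpha+\sum_{a<m\le l}J_{m,l}(I-P_m)e_m+J_{l,b}^{-1}\beta-\sum_{l<m\le b}J_{l,m}^{-1}P_me_m .
\]
By Eq.~\eqref{eq:dich} and $L\le\kappa$, $|\delta_l|$ is $\lesssim$ the right side of Eq.~\eqref{eq:green}. To replace $|\delta_l|$ by $\langle\delta\rangle_l$, it suffices to show that
\[
g(l,m)\,g(m,n)\lesssim g(l,n).
\]
This is trivial if $m\in\{l,n\}$, and it is Lemma~\ref{lem:mult} if $m$ is strictly between $l$ and $n$. Otherwise the intervals from $m$ to $l$ and from $m$ to $n$ are nested. If they coincide, the left side is a ratio $s_{k+1}/s_k\le1$. If not, use Lemma~\ref{lem:mult} to split the longer one at the end of the shorter one. The common part contributes a ratio $s_{k+1}/s_k\le1$, and the remaining part contributes $g(l,n)$.
\end{proof}

\begin{lemma}[Stability of singular values]\label{lem:robust}
Let $\tilde J=(I+\Gamma_b)J_b\cdots(I+\Gamma_{a+1})J_{a+1}$, where the $\Gamma_l$ are arbitrary matrices with $\|\Gamma_l\|\lesssim\varepsilon$. Then $\sigma_i(\tilde J)\asymp s_i(a,b)$ for every $i$.
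\end{lemma}
\begin{proof}
Assume $a<b$ and fix $k\le\rank J_{a,b}$. For any $\delta_a$, the sequence $\delta_l=(I+\Gamma_l)J_l\delta_{l-1}$ solves Eq.~\eqref{eq:bvp} with $|e_l|\lesssim\varepsilon|\delta_l|$. Then $\langle e\rangle_l\lesssim\varepsilon\langle\delta\rangle_l$, and this term can be absorbed into the left side of Eq.~\eqref{eq:green}. Therefore
\[
|\delta_l|\lesssim g(l,a)|(I-P_a)\delta_a|+g(l,b)|P_b\delta_b| .
\]
For $\delta_a\in\cT_a$ and $l=a$, this says $|\delta_a|\lesssim|\tilde J\delta_a|/s_k(a,b)$. So $\sigma_k(\tilde J)\gtrsim s_k(a,b)$ if $k\ge1$. On the subspace $\{P_b\tilde J\delta_a=0\}$, which has codimension at most $k$, the case $l=b$ says $|\tilde J\delta_a|\lesssim s_{k+1}(a,b)|\delta_a|$. So $\sigma_{k+1}(\tilde J)\lesssim s_{k+1}(a,b)$. Now let $k$ run from $0$ to $\rank J_{a,b}$.
\end{proof}

We also record how a layer is linearized. If $|y|\le\varepsilon$, then $|W_ly|<\rho$, so no coordinate meets a kink between $z_l$ and $z_l+W_ly$. Between kinks, $|\phi''|\le\kappa\phi'$ implies that $\phi'$ changes by at most a factor $e^{\kappa|w|}$ over a distance $|w|$. Consequently
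\begin{equation}\label{eq:lin}
\phi_l(z_l+W_ly)-\phi_l(z_l)=(I+\Xi_l(y))J_ly,\qquad\|\Xi_l(y)\|\lesssim\varepsilon,
\end{equation}
where $\Xi_l(y)$ is diagonal and continuous in $y$. (Take its entries to be zero where $D_l$ vanishes.) The derivative of the left side with respect to $y$ also has the form $(I+\Gamma)J_l$ with $\|\Gamma\|\lesssim\varepsilon$.

\section{Lower Bounding the Output Entropy}\label{app:lower}

\begin{proposition}[Collisions are rare]\label{prop:lower}
$\E[\one_\cG\,2^{\Phi}\pi]\lesssim_d\varepsilon^{-2d}$.
\end{proposition}
\begin{proof}
Use primes for the run on $X'$, and put $\Delta_l=h_l'-h_l$. The expectation equals $\E[\one_\cG2^\Phi\one\{\Delta_L=0\}]$. When $\Delta_L=0$, let $b$ be the first layer with $|\Delta_b|\le r$, and let $a$ be the smallest index such that $|\Delta_l|\le\varepsilon$ for all $a\le l\le b$. Let $\omega$ be the smallest of $r,2r,4r,\dots$ with $|\Delta_a|\le\omega$. Then $\omega\le2\varepsilon$, so $\omega$ takes at most $p+1$ values.

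Fix values of $(a,b,\omega)$, and let $\mathcal M$ be the event that $\Delta_L=0$ with these values. If $a\ge1$, use the cut $(a-1,b)$, for which $J_{a-1,b}=J_{a,b}D_aW_a$. If $a=0$, use the cut $(0,b)$ and $D_0=I$. By Eq.~\eqref{eq:capV}, on $\cG$,
\[
2^\Phi\lesssim_d\max_{k\le d_a}u^{-k}V_k(D_a)V_k(J_{a,b}).
\]
There are $\kappa^{O(1)}$ choices of $(a,b,\omega,k)$, and $r/\varepsilon=u\varepsilon^{-2}$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E\big[V_k(D_a)V_k(J_{a,b})\one_{\cG\cap\mathcal M}\big]\lesssim_d(r/\varepsilon)^k .
\end{equation}
Let $\mathcal A\in\cF_a$ be the event that $\cB_a$ holds, $z_a$ satisfies (G1), $\Delta_a$ has the given value of $\omega$, and $|\Delta_{a-1}|>\varepsilon$ if $a\ge1$. It contains $\cG\cap\mathcal M$.

\emph{Step 1: reaching distance $\omega$.} We claim that
\begin{equation}\label{eq:entry}
\E[V_k(D_a)\one_{\mathcal A}]\lesssim_d(\omega/\varepsilon)^k .
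\end{equation}
If $a=0$, then $\mathcal A$ implies $|X'-X|\lesssim\omega$. By (A3) this has probability $\lesssim_d\omega^{d_0}\le\omega^k$.

If $a\ge1$, condition on $\cF_{a-1}$, on $z_a$, and on the matrix $W'$ of Lemma~\ref{lem:gauss}. When $|\Delta_{a-1}|>\varepsilon$, the coordinates of $z_a'-z_a=W_a\Delta_{a-1}$ are independent Gaussians with standard deviation $\gtrsim\varepsilon$. Consider one coordinate, with values $z,z'$ and activation $\phi$. On $\mathcal A$, Eq.~\eqref{eq:err}, monotonicity and (G1) give
\[
\tfrac12\phi'(z)\min\{|z'-z|,\rho\}\le|\phi(z')-\phi(z)|\le K\omega .
\]
If $\phi'(z)>2K\omega/\rho$, this forces $|z'-z|\le2K\omega/\phi'(z)$, which has probability $\lesssim\omega/(\varepsilon\phi'(z))$. Otherwise $\phi'(z)\lesssim\omega$. In both cases, $\phi'(z)$ times the probability of the displayed constraint is $\lesssim\omega/\varepsilon$. Multiplying over the $k$ coordinates of largest slope proves Eq.~\eqref{eq:entry}.

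\emph{Step 2: descending from $\omega$ to $r$.} We claim that, on $\mathcal A$,
\begin{equation}\label{eq:descent}
\E\big[V_k(J_{a,b})\one_{\cG\cap\mathcal M}\mid\cF_a\big]\lesssim_d(r/\omega)^k .
\end{equation}
If $a=b$, then $\mathcal M$ forces $\omega=r$ and there is nothing to prove. Let $a<b$. We may assume $|\Delta_a|>r$, and hence $|\Delta_a|>\omega/2$.

For $a<l\le b$, put $\delta_l=J_l\Delta_{l-1}$. On $\cG\cap\mathcal M$, Eqs.~\eqref{eq:err} and~\eqref{eq:lin} give
\[
|\Delta_l-\delta_l|\lesssim\varepsilon|\delta_l|+u=\varepsilon(|\delta_l|+r).
\]
At $l=b$ this yields $|\delta_b|\le2r$. For $a<l<b$ we have $|\Delta_l|>r$, so $|\delta_l|\ge r/2$ and $|\Delta_l-\delta_l|\le K_1\varepsilon|\delta_l|$. For these $l$, define
\[
\Gamma_l=(\Delta_l-\delta_l)\delta_l^T/|\delta_l|^2
\]
whenever this matrix exists and has norm at most $K_1\varepsilon$. In all other cases, and for $l\ge b$, put $\Gamma_l=0$. Then $\Gamma_l$ is $\cF_l$-measurable. On $\cG\cap\mathcal M$ we have $\Delta_l=(I+\Gamma_l)\delta_l$ for $a<l<b$, so
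\[
\tilde J=J_b(I+\Gamma_{b-1})J_{b-1}\cdots(I+\Gamma_{a+1})J_{a+1}
\quad\text{satisfies}\quad|\tilde J\Delta_a|=|\delta_b|\le2r .
\]
Moreover, $V_k(J_{a,b})\lesssim_dV_k(\tilde J)$ by Lemma~\ref{lem:robust}.

Take $R_{a+1}=I$, and define $R_{l+1}$ by Eq.~\eqref{eq:R} for $l>a$. By Eq.~\eqref{eq:absorb}, on $\cB$ the matrix $\tilde J$ is the Jacobian from layer $a$ to layer $b$ of the \emph{ideal} network with parameters $\tilde\Theta$, started from the activations $h_a$. Let $J^*$ be the same Jacobian with parameters $\Theta$. By Lemma~\ref{lem:change}, the left side of Eq.~\eqref{eq:descent} is
\[
\lesssim_d\E\Big[V_k(J^*)\,\one\big\{|J^*\Delta_a|\le2r,\ \|W_{a+1}\|\le\kappa^4\big\}\ \Big|\ \cF_a\Big].
\]
Write $J^*=BW_{a+1}$, where $B$ is determined by $z_{a+1}$ and $\Theta_{a+2},\dots,\Theta_b$. On the indicated event, $V_k(J^*)\le\kappa^{4k}V_k(B)$. Condition on $z_{a+1}$ and these later parameters, and apply Lemma~\ref{lem:gauss}(b) with $v=\Delta_a$. This proves Eq.~\eqref{eq:descent}.

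Equations~\eqref{eq:entry} and~\eqref{eq:descent} together give Eq.~\eqref{eq:goal}.
\end{proof}

\section{Upper Bounding the Output Entropy}\label{app:upper}

Let $C_t(a,b)=\sum_i[\log(s_i(a,b)/t)]_+$. Since $u\le t<1$, we have $C_t\le C$. On $\cG$, choose a cut $(a,b)$ that minimizes $C_t$ and, among the minimizers, has the smallest $b-a$. Let $k$ be the number of its singular values that exceed $t$. Then
\begin{equation}\label{eq:select}
V_k(J_{a,b})/t^k=2^{C_t(a,b)}\le2^\Phi .
\end{equation}
We use the projections $P_l$ and the function $g$ associated with this $(a,b,k)$.

\begin{lemma}[Inside a minimal cut]\label{lem:minimal}
For all $l,m\in[a,b]$,
\[
g(l,m)\lesssim1/t,\qquad g(l,a)\lesssim1,\qquad g(b,m)\lesssim1 .
\]
\end{lemma}
\begin{proof}
Let $K\ge1$ be a constant for which Lemma~\ref{lem:mult} holds, in both directions, for splittings into two or three intervals. For a proper subinterval $[l,m]$ of $[a,b]$, let $o_i$ be the product of $s_i(a,l)$ and $s_i(m,b)$, omitting a factor whose interval has length zero. The sequence $o_i$ is nonincreasing, and
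\[
K^{-1}o_i\,s_i(l,m)\le s_i(a,b)\le K\,o_i\,s_i(l,m).
\]
Put $o_0=\infty$. No proper subinterval can satisfy both
\begin{equation}\label{eq:forbid}
o_k\ge K\qquad\text{and}\qquad s_{k+1}(l,m)\le t .
\end{equation}
Indeed, the first condition gives $s_i(l,m)\le s_i(a,b)$ for $i\le k$, and the second removes the terms with $i>k$ from $C_t(l,m)$. The shorter cut $(l,m)$ would then also be a minimizer. We draw three conclusions.

(i) If $k\ge1$, then $s_k(l,m)\ge t/K^2$ on every subinterval. Otherwise the subinterval is proper, $o_k>K$ because $s_k(a,b)>t$, and Eq.~\eqref{eq:forbid} holds.

(ii) $s_{k+1}(a,l)\le K$ and $s_{k+1}(l,b)\le K$. If the first bound fails, then $l>a$ and the subinterval $[l,b]$ has $o_k\ge o_{k+1}>K$. It also has $s_{k+1}(l,b)\le Ks_{k+1}(a,b)/o_{k+1}\le t$, so Eq.~\eqref{eq:forbid} holds. The second bound is symmetric.

(iii) $s_{k+1}(l,m)\le K^4/t$ on every subinterval. Otherwise $l<m$, and splitting $[a,b]$ into three gives $s_{k+1}(a,l)s_{k+1}(m,b)<t^2$. By symmetry, suppose that $s_{k+1}(a,l)\le t$. If $k\ge1$, then (i) shows that the subinterval $[a,l]$ has
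\[
o_k=s_k(l,b)\ge K^{-1}s_k(l,m)\,s_k(m,b)>K .
\]
If $k=0$, then $o_k=\infty$. In both cases $[a,l]$ satisfies Eq.~\eqref{eq:forbid}.

Statements (i) and (iii) give the first bound of the lemma, and (ii) gives the other two.
\end{proof}

For $v\in\R^{d_a}$, define the exact run $v_a=v$, $v_l=\phi_l(W_lv_{l-1}+c_l)$.

\begin{lemma}[Many exact runs shadow the rounded run]\label{lem:shadow}
On $\cG$, for a suitable $K_2$, the set
\[
\Omega=\{v:\ |v_l-h_l|\le\varepsilon\text{ for }a\le l\le b,\ \ |v_b-h_b|\le K_2u\}
\]
has volume $\gtrsim_d\varepsilon^{2d}2^{-\Phi}$.
\end{lemma}
\begin{proof}
Fix $\alpha\in\ker P_a$ with $|\alpha|\le\varepsilon^2$ and $\beta\in\cT_b$ with $|\beta|\le u$. We first find $v\in\Omega$ for which
\[
\Psi(v)\triangleq\big((I-P_a)(v-h_a),\ P_b(v_b-h_b)\big)=(\alpha,\beta).
\]
Put $w_l=g(l,a)|\alpha|+u\max_mg(l,m)$. Lemma~\ref{lem:minimal} gives $w_l\lesssim\varepsilon^2+u/t\lesssim\varepsilon^2$. It also gives $w_b\lesssim u$: if $a<b$, then $g(b,a)|\alpha|\le t\varepsilon^2=u$, and if $a=b$, then $k=d_a$ and $\alpha=0$.

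Consider the compact convex set
\[
\mathcal K=\{(\delta_a,\dots,\delta_b):\ \langle\delta\rangle_l\le K_3w_l\text{ for all }l\},
\]
with $K_3$ chosen below. Its elements satisfy $|\delta_l|\le\varepsilon$. Let $\zeta_l=\phi_l(z_l)-h_l$, and for $\delta\in\mathcal K$ define
\[
e_l(\delta)=\delta_l-\big(I+\Xi_l(\delta_{l-1})\big)^{-1}(\delta_l-\zeta_l),\qquad a<l\le b.
\]
This is continuous in $\delta$, and $|e_l(\delta)|\lesssim\varepsilon|\delta_l|+u$. Map $\delta$ to the solution $\delta^+$ of Eq.~\eqref{eq:bvp} with data $\alpha,\beta,e(\delta)$. By Lemma~\ref{lem:green}, $\langle\delta^+\rangle_l\le K_4(1+\varepsilon K_3)w_l$, where $K_4$ does not depend on $K_3$. With $K_3=2K_4$, the map takes $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point. At that point, by Eq.~\eqref{eq:lin},
\[
\delta_l=\zeta_l+(I+\Xi_l(\delta_{l-1}))J_l\delta_{l-1}=\phi_l(z_l+W_l\delta_{l-1})-h_l .
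\]
So $v_l=h_l+\delta_l$ is an exact run with $|v_b-h_b|\le K_3w_b\lesssim u$. Its starting point lies in $\Omega$ and has the required image.

Thus $\Psi(\Omega)$ contains a product of balls in $\ker P_a\times\cT_b$, of volume
\[
\gtrsim_d\varepsilon^{2(d_a-k)}u^k=\varepsilon^{2d_a}t^k .
\]
The map $\Psi$ is $C^1$ near $\Omega$. At a point of $\Omega$, the derivative $\tilde J$ of $v\mapsto v_b$ has the form in Lemma~\ref{lem:robust}. The determinant of a matrix with two row blocks is at most the product of the volumes of the blocks, so
\[
|\det D\Psi|\le V_{d_a-k}(I-P_a)\,V_k(P_b\tilde J)\lesssim_dV_k(J_{a,b}).
\]
The lemma follows from $\vol\Psi(\Omega)\le\int_\Omega|\det D\Psi|$ and Eq.~\eqref{eq:select}.
\end{proof}

\begin{proposition}[Outputs are not too improbable]\label{prop:upper}
$\E[\one_\cG\,2^{-\Phi}/\pi]\lesssim_d\varepsilon^{-2d}$.
\end{proposition}
\begin{proof}
For each cut $(a,b)$, let $n=\min\{b+1,L\}$. We define a subprobability distribution $q_{a,b}$ on $\mathbb F^{d_n}$ that depends only on $\Theta$. Draw $v$ uniformly from the ball of radius $K_5$ about the origin in $\R^{d_a}$. Let $z(v)$ be the preactivation of its exact run at layer $n$; if $b=L$, this is $v_L$. Then choose uniformly among the vectors of $\mathbb F^{d_n}$ that are within $K_6u$ of $z(v)$ and whose coordinates all have magnitude at least $\rho/2$. If there are none, return nothing. By the spacing property of $\mathbb F$, there are $\lesssim_d1$ candidates.

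Now suppose that $\cG$ holds and that $(a,b)$ is the selected cut. Since $|h_a|\lesssim1$, the ball contains $\Omega$ for a suitable $K_5$. For $v\in\Omega$ we have $|z(v)-\zh_n|\lesssim u$, so (G1) makes $\zh_n$ a candidate for a suitable $K_6$. By Lemma~\ref{lem:shadow},
\[
q_{a,b}(\zh_n)\gtrsim_d\varepsilon^{2d}2^{-\Phi}.
\]
Let $\pi_n$ be the probability of the realized value of $\zh_n$ given $\Theta$. By (A4), $\zh_L$ is a function of $\zh_n$ and $\Theta$, so $\pi\ge\pi_n$. For each fixed cut, $\E[q_{a,b}(\zh_n)/\pi_n\mid\Theta]\le\sum_yq_{a,b}(y)\le1$. Summing over the $\kappa^{O(1)}$ cuts completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z=|\log(1/\pi)-\Phi|$. Propositions~\ref{prop:lower} and~\ref{prop:upper} give $\E[\one_\cG2^Z]\le\kappa^{O(d)}$, now that $C_0$ is fixed. By Jensen's inequality,
\[
\E[\one_\cG Z]\le\log\big(1+\E[\one_\cG2^Z]\big)=O(d\log\kappa).
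\]
The output takes at most $2^{2dp}$ values, so $\E[1/\pi]\le2^{2dp}$. Jensen's inequality again gives $\E[\log(1/\pi)-2dp]_+\le1$. Hence $\E[\one_{\cG^c}Z]\le3dp/\kappa+1\le3d+1$. This proves the first bound in Eq.~\eqref{eq:main}.

For the second, apply Eq.~\eqref{eq:transfer} to $\Phi$ and to $dp-\Phi$. Both lie in $[0,dp]$, so
\[
|\E\Phi-\E\Phi^\circ|\le dp\big(1/\kappa+\Prob(\cB^c)\big)\le2d .
\]
The last assertion of the theorem follows by averaging the first bound over $X$.
\end{proof}

\section{Derivation of the Scaling Law}\label{app:relu}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Assumptions (A1)--(A3) hold eventually, and $\log\kappa=o(p)$. Put $y_*=1-4^{-1/\tau}$ and
\[
F(y)=\frac12\int_0^y\Big(1+\frac\tau2\log(1-x)\Big)dx .
\]
This function is strictly concave and has its maximum at $y_*$, where
\[
F(y_*)=\frac12-\frac{\tau}{4\ln2}\big(1-4^{-1/\tau}\big).
\]
By Eq.~\eqref{eq:cost} and $0\le\Phi^\circ\le dp$, it suffices to show that $\Phi^\circ/(dp)\to F(y_*)$ in probability. All Jacobians below belong to the ideal network.

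Without clipping, symmetry gives $\E|z_l^\circ|^2\le2d+l$. Some preactivation reaches $\kappa$ with probability at most $L(2d+L)/\kappa^2\to0$, so we may compute with the unclipped ReLU.

Fix $y_0\in(y_*,1)$, a layer $a$, and $k\le y_0d/2$. Let $\cT_a$ be spanned by the first $k$ coordinate vectors. For a hidden layer $l>a$, condition on $\cF_{l-1}$ and let $Q$ be a frame spanning $J_{a,l-1}\cT_a$. Provided this space has dimension $k$, layer $l$ multiplies its squared $k$-volume by
\[
\det\sum_{i=1}^d\one\{z^\circ_{l,i}>0\}\,G_iG_i^T,
\]
where the $G_i^T$ are the rows of $W_lQ$. The pairs $(G_i,z^\circ_{l,i})$ are independent, and each has the same law as its negative. So $G_iG_i^T$ is independent of the sign of $z^\circ_{l,i}$; this symmetry is used in \cite{HaninNica}. The sum is therefore $2/d$ times a Wishart matrix with $n\sim\mathrm{Bin}(d,1/2)$ degrees of freedom. Given $n\ge k$, Gram--Schmidt orthogonalization expresses its determinant as $\prod_{j=0}^{k-1}(2/d)\chi^2_{n-j}$, as in \cite{Newman}.

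For fixed $\eta>0$, binomial and chi-squared tail bounds show that $n\ge k$, and that the $j$th factor is within a factor $1\pm\eta$ of $1-2j/d$, except with probability exponentially small in $d$. Since $\log L=o(d)$, a union bound covers all $(a,l,k,j)$. The output layer has $n=d$ and changes the logarithm of the volume by $O(d)$. By (G3), the volume factor $V_k(J_{a,b}|_{\cT_a})$ is within $\kappa^{O(d)}$ of $V_k(J_{a,b})$. As $\eta$ is arbitrary, we conclude that
\begin{equation}\label{eq:volumes}
\frac{pk+\log V_k(J_{a,b})}{dp}=\frac12\int_0^{2k/d}\Big(1+\frac{b-a}{2p}\log(1-x)\Big)dx+o(1)
\end{equation}
in probability, uniformly over $a\le b$ and $k\le y_0d/2$.

Taking $k=\lfloor y_*d/2\rfloor$ and using $b-a\le L$ shows that every cut has $C(a,b)\ge dp\,(F(y_*)-o(1))$. For the cut $(0,L)$, the right side of Eq.~\eqref{eq:volumes} is $F(2k/d)+o(1)$. The left side is concave in $k$ and $F(y_0)<F(y_*)$. So, with probability tending to one, its maximum over all $k$ is attained in the range $k\le y_0d/2$. By Eq.~\eqref{eq:capV}, $C(0,L)=dp\,(F(y_*)+o(1))$, which completes the proof.
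\end{proof}

\end{document}
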